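# Estimating the Hazard Difference at Every Level of Sparsity: Efficient Inference and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the treatment effect in an additive hazards model with right censoring and $p\gg n$ confounders. The confidence intervals of Hou, Bradic and Xu need a linear hazard model and a logistic propensity model that are both correct, with sparsities satisfying $s_\beta s_\gamma=o(n/\log^2p)$. For bounded hazards, we construct an estimator that is asymptotically normal as soon as one of the two models is correct with sparsity $s=o(\sqrt n/\log p)$. The other model may be dense or wrong, and we need not know which is which. The estimator uses no eigenvalue condition or sample splitting, and it is efficient when both models can be estimated consistently. We then determine the minimax rate. When censoring is unrelated to the covariates, it equals
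$$n^{-1/2}+\min\Big\{\frac{s\log p}{n},\ \frac{\log\log n}{\log n}\Big\}.$$
Thus the sparsity threshold is sharp, and the hazard difference remains uniformly estimable when neither model is sparse.

## 1 Introduction

Observational survival studies often record more potential confounders than events. A convenient measure of treatment effect in such studies is the conditional hazard difference $\theta_0$. Hou, Bradic and Xu (2023) obtained root-$n$ confidence intervals for it by combining a sparse additive hazards model with a sparse logistic propensity model. With Lasso estimates, their main theorem requires $s_\beta\vee s_\gamma=o(\sqrt n/\log p)$. Cross-fitting relaxes this to
$$s_\beta s_\gamma=o(n/\log^2p),\qquad s_\beta\vee s_\gamma=o(n/\log p).\tag{1}$$
Both models must be correct, and censoring must be independent of treatment given the covariates. They leave inference under misspecification open.

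We show that only the simpler of the two models matters. Root-$n$ inference is possible when one model is correct with sparsity $o(\sqrt n/\log p)$, whatever the other nuisance function is. If the correct model is the hazard model, censoring may also depend on treatment. Throughout the range (1), and beyond it, our estimator attains the efficient variance, which is never larger than that of Hou et al.

We also find the best possible accuracy past this threshold. The minimax error grows like $(s_\beta\wedge s_\gamma)\log p/n$. Under administrative censoring, however, it stops growing at $\log\log n/\log n$. That rate is attained with no model for how either the treatment or the hazard depends on the covariates, beyond additivity.

The main restriction we add is a bound on the conditional hazard, which Hou et al. do not need. Our efficiency result also assumes a baseline hazard of bounded variation.

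### 1.1 Related work

Dukes et al. (2019) derived efficient and doubly robust scores for the hazard difference. Rava and Xu (2023) extended them to competing risks and treatment-dependent censoring. These results need either a root-$n$ nuisance estimate or a product-rate condition. Product-rate conditions also underlie the analysis of the high-dimensional Cox model by Fan et al. (2026). The decorrelated score of Ning and Liu (2017) covers additive hazards, but requires a second sparse vector.

More is known without censoring. Athey et al. (2018) allow an arbitrary propensity score, and Wang and Shah (2024) allow an arbitrary outcome regression. Following Bradic et al. (2019), Liu et al. (2023) cover both cases with one estimator. They split the sample and leave efficiency open. Gu et al. (2026) and Gu (2026) obtain remainders that are quadratic in the stochastic error for general function classes, with matching lower bounds. The term $s\log p/n$ appears in the linear-model lower bound of Cai and Guo (2017). These papers are the closest precedents for our Section 2, and our Lemma 1 has the same form as the moment constraint in Gu (2026). To our knowledge, the ceiling $\log\log n/\log n$ has no precedent in this literature.

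Several of our tools are borrowed. The nuisance forecasts use the defensive forecasting of Vovk et al. (2005) and Vovk (2007). Stabilizing a martingale by predictable weights follows Luedtke and van der Laan (2016) and Hadad et al. (2021). Section 3.1 combines Laplace transform arguments for duration models (Elbers and Ridder, 1982), identification at infinity (Chamberlain, 1986) and stable extrapolation (Demanet and Townsend, 2019). The lower bound hides a moment-matched variable in an unknown direction, as in Diakonikolas et al. (2017). Distributions like that of Lemma A3 appear in Boppana et al. (2019), and its duality proof follows the method of O'Donnell and Zhao (2018).

### 1.2 Notation

Let $T$ be the event time and $C\le\tau$ the censoring time, where $\tau<\infty$ is the end of follow-up. We observe $n$ independent copies of $(X,\delta,D,Z)$, where $X=T\wedge C$, $\delta=1\{T\le C\}$, $D\in\{0,1\}$ is the treatment and $Z\in\mathbb R^p$. Put $\tilde Z=(1,Z^\top)^\top$, $\pi(z)=P(D=1\mid Z=z)$, $N(t)=\delta1\{X\le t\}$ and $Y(t)=1\{X\ge t\}$.

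Time integrals are over $[0,\tau]$ unless limits are shown. We write $\Pi_{[b,b']}$ for projection onto $[b,b']$, and $\Pi_b=\Pi_{[-b,b]}$. Constants $c$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\tau$, on the bound $K$ below and, in Theorem 4, on $\nu$. Throughout, $n$ is sufficiently large. Limits are taken along arbitrary sequences of distributions satisfying the stated conditions, so the conclusions hold uniformly.

### 1.3 Organization

Section 2 constructs the estimator and gives its inferential guarantees. Section 3 treats dense confounding and the minimax rate. Section 4 concludes. All proofs are in the Supplementary Materials.

## 2 Inferential methods and guarantees

We work under the partially linear additive hazards model
$$\lambda(t\mid D,Z)=\theta_0D+g_0(t,Z),\qquad 0\le t\le\tau.\tag{2}$$

**Assumption 1.** For a known constant $K\ge2$:

(i) $C\perp T\mid(D,Z)$ and $K^{-1}\le\lambda(t\mid D,Z)\le K$;

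(ii) $K^{-1}\le\pi(Z)\le1-K^{-1}$ and $E\min_dP(C\ge\tau\mid D=d,Z)\ge K^{-1}$;

(iii) $\|Z\|_\infty\le K$.

The lower bound on the hazard can always be arranged by replacing $T$ with its minimum with an independent exponential variable. For $s\ge1$, consider the following two conditions, of which only one will be needed.

- **H($s$):** $g_0(t,z)=\lambda_0(t)+\beta_0^\top z$, with $\|\beta_0\|_0\le s$ and $\|\beta_0\|_\infty\le np$.
- **P($s$):** $\pi(z)=\operatorname{expit}(\gamma_0^\top\tilde z)$, with $\|\gamma_0\|_0\le s$ and $\|\gamma_0\|_\infty\le np$, and $C\perp(T,D)\mid Z$.

We write $\mathrm H_V(s)$ when H($s$) holds and both the supremum norm and the total variation of $\lambda_0$ are at most $K$.

### 2.1 Risk-set score

Let $M(t)=N(t)-\int_0^tY\lambda\,du$. Define the propensity score and the hazard among subjects still at risk by
$$q_0(t,z)=E\{D\mid Z=z,Y(t)=1\},\qquad m_0=g_0+\theta_0q_0 .$$
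Under P($s$), Bayes' rule gives $q_0(t,z)=\operatorname{expit}(\gamma_0^\top\tilde z-\theta_0t)$. For functions $q,m,w$ of $(t,Z)$, set
$$\phi(\theta;q,m,w)=\int w\,(D-q)\big[dN-\{m+\theta(D-q)\}Y\,dt\big].\tag{3}$$
This is a weighted version of the second score of Rava and Xu (2023), written in the residual form of Robinson (1988) so that it is linear in $\theta$. Put
$$w_0=\{m_0+\theta_0(1-2q_0)\}^{-1},\qquad I_0=E\int w_0q_0(1-q_0)Y\,dt .$$
Since $1/w_0=q_0\lambda(t\mid0,Z)+(1-q_0)\lambda(t\mid1,Z)$, the sandwich variance of (3) at $(\theta_0,q_0,m_0)$ is
$$\frac{E\int w^2w_0^{-1}q_0(1-q_0)Y\,dt}{\{E\int wq_0(1-q_0)Y\,dt\}^2}\ \ge\ I_0^{-1},\tag{4}$$
by the Cauchy–Schwarz inequality. Equality holds at $w=w_0$, which gives the efficient score of model (2) (Dukes et al., 2019). Under their censoring assumption, the score of Hou et al. corresponds to $w=\pi+(1-\pi)e^{\theta_0t}$.

### 2.2 From orthogonality to calibration

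When one nuisance function cannot be estimated, orthogonality alone leaves a first-order bias. We remove it by visiting the subjects in turn. For subject $i$ we issue forecasts $q_i(t)$ and $m_i(t)$ that depend only on $Z_i$ and on earlier subjects. They are chosen so that both residuals,
$$dR_i^1=(D_i-q_i)Y_i\,dt,\qquad dR_i^2=dN_i-m_iY_i\,dt,$$
are nearly uncorrelated with every candidate error of either forecast.

A *test* is a measurable function $f(t,z,q,m)$ that is affine in $(q,m)$ and bounded by $5K$ when $|q|\le1$ and $|m|\le K$. A *library* $\mathcal F$ is a finite family of tests with weights $\omega_f>0$ whose sum is at most one. Write $f_i(t)=f(t,Z_i,q_i(t),m_i(t))$. With the weights $a_i(t)$ defined below, set, for $k=1,2$,
$$\xi_i^k(f)=\int a_if_i\,dR_i^k,\qquad W_i^{k,\pm}(f)=\omega_f\prod_{j\le i}\{1\pm\eta\,\xi_j^k(f)\},\qquad S_i(t)=\sum_{j\le i}a_j(D_j-q_j)Y_j .$$
Let $B=2K(1+3K\tau)$, $\underline v=B^{-2}$ and $\bar v=2+1/b_0$. The constants $\eta$ and $b_0$ come from Lemmas 1 and A1 and depend only on $(K,\tau)$.

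**Algorithm 1.** Start from $\hat\theta_0=0$ and $v_1=\underline v$. For $i=1,\dots,n$:

1. For $k=1,2$, form
$$F_i^k(t,q,m)=\eta\sum_{f\in\mathcal F}\{W_{i-1}^{k,+}(f)-W_{i-1}^{k,-}(f)\}f(t,Z_i,q,m)+1\{k=1\}\frac{2S_{i-1}(t)}n .$$
For each $t$, let $(q_i(t),m_i(t))$ be the lexicographically smallest solution of
$$q=\Pi_1\{q+F_i^1(t,q,m)\},\qquad m=\Pi_K\{m+F_i^2(t,q,m)\}.\tag{5}$$

2. Set $w_i=1/\Pi_{[1/K,K]}\{m_i+\hat\theta_{i-1}(1-2q_i)\}$ and $a_i=\sqrt{v_i}\,w_i$.

3. Using $(X_i,\delta_i,D_i)$, compute
$$J_i=\sum_{j\le i}\int a_j(D_j-q_j)\,dR_j^1,\qquad \hat\theta_i=\Pi_K\Big\{J_i^{-1}\sum_{j\le i}\int a_j(D_j-q_j)\,dR_j^2\Big\},$$
with $\hat\theta_i=0$ if $J_i=0$.

4. With $\hat\phi_i=\phi_i(\hat\theta_{i-1};q_i,m_i,w_i)$, set
$$v_{i+1}=\Pi_{[\underline v,\bar v]}\{v_i+n^{-1/2}(1-v_i\hat\phi_i^2)\}.$$

Return $\hat\theta=\hat\theta_n$ and $\hat\sigma=n/J_n$.

System (5) has a nonempty compact set of solutions by Brouwer's theorem. The selected solution is a semialgebraic, hence Borel, function of the coefficients of $F_i^1$ and $F_i^2$. Step 4 stabilizes the variance. It is needed because the forecasts of a misspecified nuisance function need not converge.

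For any bounded $f(t,z,q,m)$, write
$$\Xi_j^k(f)=\sum_{i\le j}\xi_i^k(f),\qquad Q_j(f)=\sum_{i\le j}E\int a_if_i^2Y_i\,dt .$$

**Lemma 1.** Under Assumption 1, if $\eta$ is small enough in terms of $(K,\tau)$, then for all $j\le n$, $f\in\mathcal F$ and $k=1,2$,
$$E|\Xi_j^k(f)|\le\frac{Q_j(f)}{8K}+c\log(2/\omega_f),\qquad E\int S_j^2\,dt\lesssim n .$$

The lemma holds whether or not either working model is correct.

### 2.3 One-pass inference for treatment effect

Let $\mathbb G=\{k/(np):|k|\le(np)^2\}$ and $\mathbb A=\{k/n:|k|\le Kn\}$, where $k$ is an integer. Let $\mathbb L$ be a minimal $n^{-1/3}$-net, in $L^2[0,\tau]$, of the functions with supremum norm and total variation at most $K$, chosen within that class. Our library consists of the tests
$$\ell(t)+\Pi_{2K}(b^\top z)+\alpha q-m\qquad\text{and}\qquad\operatorname{expit}(b^\top\tilde z-\alpha t)-q,\tag{6}$$
where $\ell\in\mathbb L$, $\alpha\in\mathbb A$, and the coordinates of $b$ lie in $\mathbb G$. Each of the two families has total weight $1/2$. Within a family, the weight is proportional to $\{(p+1)|\mathbb G|\}^{-\|b\|_0}$. None of these choices depends on $s$.

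**Theorem 1.** Suppose that Assumption 1 holds, together with either $\mathrm H_V(s)$ or P($s$).

(a) $E|\hat\theta-\theta_0|\lesssim n^{-1/2}+s\log(np)/n$.

(b) If $s\log(np)=o(\sqrt n)$, then $\hat\sigma=O_p(1)$ and
$$\hat\sigma^{-1}\sqrt n(\hat\theta-\theta_0)\leadsto N(0,1).$$

(c) If in addition both $\mathrm H_V(s')$ and P($s'$) hold with $s'\log(np)=o(n)$, then $\hat\sigma^2=I_0^{-1}+o_p(1)$ and
$$\sqrt n(\hat\theta-\theta_0)=I_0^{-1}n^{-1/2}\sum_{i=1}^n\int w_0(D_i-q_0)\,dM_i+o_p(1).$$

When $p$ is at least a positive power of $n$, we have $\log(np)\asymp\log p$. Condition (1) then implies the sparsity conditions of (b) and (c), with $s=s_\beta\wedge s_\gamma$ and $s'=s_\beta\vee s_\gamma$. By (4), our interval is asymptotically no longer than that of Hou et al.

The new range is much larger than (1). For example, when $p$ is polynomial in $n$, part (c) allows sparsities $n^{0.49}$ and $n^{0.99}$, in either order. Part (b) places no structure on the second nuisance function.

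### 2.4 Arbitrary baseline hazards and Lasso regularizers

Pairing removes the condition on $\lambda_0$. Group the subjects into $n'$ disjoint pairs, and mark the second member of a pair with a prime. Treat each pair as one unit, with covariate $(Z,Z')$, treatment $D-D'$, at-risk process $YY'$ and event process $\int_0^tYY'(dN-dN')$.

Write $\nabla h=h(t,z)-h(t,z')$. The event process of a pair has drift $YY'\{\theta_0(D-D')+\nabla g_0\}$, from which $\lambda_0$ has cancelled. Run Algorithm 1 on the $n'$ pairs with $w_i\equiv1$, and put $\hat\sigma=\sqrt{nn'}/J_{n'}$. We consider two libraries.

The *full library* uses $n'=\lfloor n/2\rfloor$ and the tests
$$\Pi_{2K}(b^\top\nabla z)+\alpha q-m,\qquad\nabla\operatorname{expit}(b^\top\tilde z-\alpha t)-q,$$
indexed and weighted as in (6). Like (6), it has exponential size.

The *pilot library* has only $O(np)$ tests. Compute estimates $\hat\beta$ and $\hat\gamma$ on one half of the sample, and pair the other half. With $q_\alpha=\operatorname{expit}(\hat\gamma^\top\tilde z-\alpha t)$ and $\epsilon=\sqrt{\log(np)/n}$, give equal weights to
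$$\Pi_{2K}(\hat\beta^\top\nabla z)+\alpha q-m,\qquad\nabla q_\alpha-q,\qquad\epsilon\nabla z_l,\qquad\epsilon\nabla\{q_\alpha(1-q_\alpha)\tilde z_l\},$$
where $\alpha\in\mathbb A$ and $l$ runs over the coordinates. Let $E_*$ denote expectation over a new observation.

**Theorem 2.** Let Assumption 1 hold.

(a) With the full library, conclusions (a) and (b) of Theorem 1 hold under either H($s$) or P($s$).

(b) With the pilot library, suppose that $\log(np)=o(\sqrt n)$ and
$$\sqrt{\log(np)}\,\|\Delta\|_1+\sqrt n\,E_*(\Delta^\top\tilde Z)^2=o_p(1),\tag{7}$$
where either H($s$) holds and $\Delta=(0,\beta_0-\hat\beta)$, or P($s$) holds and $\Delta=\gamma_0-\hat\gamma$. Then $\hat\sigma=O_p(1)$ and $\hat\sigma^{-1}\sqrt n(\hat\theta-\theta_0)\leadsto N(0,1)$.

Under the usual eigenvalue conditions, the Lasso in a correct model gives $\|\Delta\|_1=O_p(s\sqrt{\log p/n})$ and $E_*(\Delta^\top\tilde Z)^2=O_p(s\log p/n)$ (van de Geer, 2008; Gaïffas and Guilloux, 2012). These rates imply (7) when $s\log(np)=o(\sqrt n)$. Nothing is required of the other pilot estimate. We do not claim efficiency for the paired estimators.

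## 3 Beyond sparsity

### 3.1 An estimator that ignores the covariates

We now drop both H($s$) and P($s$). Put $\rho_n=\log\log n/\log n$.

**Assumption 2.** $g_0(t,z)=\lambda_0(t)+g(z)$ for some measurable $g$, and $C\perp(T,Z)\mid D$.

Under Assumption 1 we may shift $g$ so that it takes values in $[0,K]$. Let $G_d$ be the law of $g(Z)$ given $D=d$, and let $\mathcal L_d(t)=\int e^{-tu}G_d(du)$. The difference between the marginal cumulative hazards of the two arms is
$$\Psi(t)=\theta t+\log\mathcal L_0(t)-\log\mathcal L_1(t),\tag{8}$$
with $\theta=\theta_0$.

Call a triple $(\theta,G_0,G_1)$ *admissible* if $|\theta|\le K$, both laws are supported on $[0,K]$, and $K^{-2}G_0\le G_1\le K^2G_0$. The true triple is admissible by the overlap condition in Assumption 1(ii). For every admissible triple, (8) is analytic and satisfies
$$|\Psi(t)-\theta t|\le2\log K\qquad\text{for all }t\ge0.\tag{9}$$
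Hence $\theta_0$ is the slope at infinity of the analytic continuation of an observable function.

Let $\hat\Psi$ be the difference of the Nelson–Aalen estimators in the two arms. Define $\bar\theta$ as the infimum of $\theta$ over admissible triples with $\sup_{t\le\tau}|\hat\Psi-\Psi|\le n^{-1/4}$. Set $\bar\theta=0$ if there is no such triple.

**Theorem 3.** Under Assumptions 1(i)–(ii) and 2, there is a constant $c_*$ such that
$$P(|\bar\theta-\theta_0|>c_*\rho_n)\lesssim n^{-1/2}.$$

The bound does not involve $p$. Since $\bar\theta$ never uses $Z$, the confounders may even be unmeasured, provided that they satisfy the assumptions.

### 3.2 The minimax rate

Let $\mathcal P(s)$ be the set of laws satisfying Assumption 1 and at least one of H($s$) and P($s$). Let $\mathcal P^\circ(s)$ be the subset that also satisfies Assumption 2. Write $\mathcal R(\mathcal P)=\inf_{\check\theta}\sup_{\mathcal P}E|\check\theta-\theta_0|$.

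**Theorem 4.** Fix $\nu\in(0,1)$ and $K\ge4e^{2\tau}$. Suppose that $p\ge n^\nu$, $\log p\le\sqrt n$ and $1\le s^2\le p^{1-\nu}$. Then
$$\mathcal R\{\mathcal P^\circ(s)\}\asymp n^{-1/2}+\min\Big\{\frac{s\log p}n,\ \rho_n\Big\},\tag{10}$$
$$\mathcal R\{\mathcal P(s)\}\asymp n^{-1/2}+\min\Big\{\frac{s\log p}n,\ 1\Big\}.\tag{11}$$
Both rates are attained without knowledge of $s$. The lower bound in (10) already holds when both $\mathrm H_V(s)$ and P($s$) hold, $C=\tau$, $Z\in\{-1,1\}^p$, and the eigenvalues of $\operatorname{Var}(Z)$ lie in $[1/2,2]$.

If $p\ge n^3$, monotonicity in $s$ extends both formulas to every $1\le s\le p$.

When both models are correct, the last assertion shows that root-$n$ estimation is possible exactly when $s_\beta\wedge s_\gamma\lesssim\sqrt n/\log p$. The proof of (11) uses only covariate effects that are constant in time. The censoring condition in Theorem 3 therefore cannot be dropped.

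## 4 Concluding remarks

The difficulty of estimating a hazard difference is governed by the sparser of the two nuisance models. When censoring is unrelated to the covariates, additivity and overlap also limit the error that dense confounding can cause.

Our results are theoretical. The tuning constants are conservative, and we have not studied finite-sample performance. We do not know whether Theorem 1 extends to unbounded hazards, or whether its freedom from eigenvalue conditions is compatible with a library of polynomial size.

# Supplementary Materials

Appendix A proves the results of the main text. Appendix B states and proves three auxiliary lemmas.

## A Proof of the main results

In A1–A3, a *unit* is a subject or a pair, and $n$ counts units. This affects only constants. For a pair, $D,Z,Y,N$ are the paired quantities of Section 2.4, and $g_0,q_0$ are replaced by $\nabla g_0,\nabla q_0$.

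For both kinds of unit, $|D|\le1$ and $q_0=E\{D\mid Z,Y(t)=1\}$. The process $N$ has at most one jump, of size $\pm1$, whose intensity lies between $Y/K$ and $2KY$. Its compensator is $\int_0^tY\lambda\,du$, where $\lambda=\theta_0D+g_0$ and $|\lambda|\le K$. Also $|\theta_0|\le K-1/K$.

Let $\mathcal G_i$ be generated by the first $i$ units. Given $\mathcal G_{i-1}$, the number $v_i$ is fixed, and $q_i,m_i,w_i$ are functions of $(t,Z_i)$. The weights $a_i$ are bounded above and below by positive constants. Consequently, for bounded $f$,
$$|\xi_i^k(f)|\lesssim\sup_t|f_i(t)|,\qquad\sum_{i\le j}E\,\xi_i^k(f)^2\lesssim Q_j(f).\tag{A.1}$$
The second bound uses the Cauchy–Schwarz inequality for the $dt$ integrals, and $(\int h\,dN)^2=\int h^2|dN|$ for the jump.

The two forecast errors are
$$f^P=q_0-q,\qquad f^H=g_0+\theta_0q-m .$$
For any bounded $h$ depending only on $(t,Z_i)$ and $\mathcal G_{i-1}$,
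$$E\int h\,dR_i^1=E\int hf_i^PY_i\,dt,\qquad dR_i^2-\theta_0\,dR_i^1=dM_i+f_i^HY_i\,dt.\tag{A.2}$$
Define
$$\psi_i^H=\int w_i(D_i-q_i)\,dM_i,\qquad\psi_i^P=\int w_i(D_i-q_0)(dM_i+f_i^HY_i\,dt).$$
Both are $\mathcal G_i$-martingale differences. For $\psi_i^P$ this follows from $E\{(D-q_0)Y(t)\mid Z\}=0$. Both are bounded by $B$, as is $\hat\phi_i$. By (A.2),
$$\begin{aligned}\sqrt{v_i}\,\phi_i(\theta_0;q_i,m_i,w_i)&=\sqrt{v_i}\,\psi_i^H+\xi_i^1(f^H)\\&=\sqrt{v_i}\,\psi_i^P+\xi_i^2(f^P)-\theta_0\xi_i^1(f^P).\end{aligned}\tag{A.3}$$

### A1 Proof of Lemma 1

By (A.1), we can choose $\eta$ so that $|\eta\xi_i^k(f)|\le1/2$ for every test. All the $W$'s are then positive. Let
$$\Phi_i=\sum_{f,k,\pm}W_i^{k,\pm}(f)+n^{-1}\int S_i^2\,dt .$$
With $F_i^k$ evaluated at the forecasts,
$$\Phi_i-\Phi_{i-1}=\int a_iF_i^1\,dR_i^1+\int a_iF_i^2\,dR_i^2+n^{-1}\int a_i^2(D_i-q_i)^2Y_i\,dt .$$
The projection equations (5) imply $F_i^1(x-q_i)\le0$ for $|x|\le1$, and $F_i^2(y-m_i)\le0$ for $|y|\le K$. The first integral is therefore nonpositive. The second has expectation $E\int a_iF_i^2(\lambda_i-m_i)Y_i\,dt\le0$. The last term is at most $c/n$. Since $\Phi_0\le4$, we obtain $E\Phi_j\le c$, which proves the bound on $S_j$.

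Next use $W_j^{k,\pm}(f)\le\Phi_j$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. These give
$$\eta|\Xi_j^k(f)|\le\eta^2\sum_{i\le j}\xi_i^k(f)^2+\log(1/\omega_f)+\log\Phi_j .$$
By Jensen's inequality and (A.1),
$$E|\Xi_j^k(f)|\le c\eta Q_j(f)+c\eta^{-1}\log(2/\omega_f),$$
where $c$ does not depend on $\eta$. Taking $c\eta\le1/(8K)$ completes the proof. ∎

### A2 Proof of Theorem 1

The proof has five steps. Let $*$ denote $H$ or $P$, according to the condition that holds, and put $\psi_i=\psi_i^*$.

**Step 1: approximation.** We show that $f^*=f+r$ for some $f\in\mathcal F$ such that, for all $j\le n$,
$$\log(2/\omega_f)+Q_j(r)+E|\Xi_j^1(r)|+1\{*=P\}E|\Xi_j^2(r)|\lesssim L,\tag{A.4}$$
where $L=s\log(np)+n^{1/3}$.

Uniformly bounded monotone functions have $L^2$ metric entropy $O(1/\varepsilon)$ at radius $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By the Jordan decomposition, $\log|\mathbb L|\lesssim n^{1/3}$. Also,
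$$\sum_b\{(p+1)|\mathbb G|\}^{-\|b\|_0}\le\{1+1/(p+1)\}^{p+1}\le e .$$
Hence $\log(2/\omega_f)\lesssim L$ whenever $\|b\|_0\le s$.

Choose $b$ by rounding the true coefficient vector to $\mathbb G$, and $\alpha$ by rounding $\theta_0$ to $\mathbb A$. Under P($s$), we get $|r|\lesssim1/n$, and (A.4) follows.

Under $\mathrm H_V(s)$, we have $|\beta_0^\top Z|\le2K$, so the truncation in (6) does not increase the error. Thus $r=\lambda_0-\ell+O(1/n)$, where $\ell$ is chosen with $\|\lambda_0-\ell\|_2\le n^{-1/3}$. It follows that $Q_j(r)\lesssim n^{1/3}$. By Lemma 1,
$$E|\Xi_j^1(r)|\lesssim1+E\Big|\int(\lambda_0-\ell)S_j\,dt\Big|\lesssim n^{1/6}.$$
This proves (A.4). Steps 2–4 use the library only through (A.4), and they apply to both kinds of unit.

**Step 2: the remainder.** By (A.2), the quantity $\sum_{i\le j}E\int a_if_if_i^*Y_i\,dt$ equals $E\,\Xi_j^1(f)$ if $*=P$. It equals $E\{\Xi_j^2(f)-\theta_0\Xi_j^1(f)\}$ if $*=H$. Since $ff^*\ge(f^2-r^2)/2$, Lemma 1 gives, in both cases,
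$$\tfrac12Q_j(f)-\tfrac12Q_j(r)\le\tfrac14Q_j(f)+c\log(2/\omega_f).$$
Therefore $Q_j(f)\lesssim L$ and $Q_j(f^*)\lesssim L$. A second use of Lemma 1 gives $E|\Xi_j^k(f)|\lesssim L$ for $k=1,2$. Summing (A.3) and using (A.4), we obtain
$$\sum_{i\le j}\sqrt{v_i}\,\phi_i(\theta_0;q_i,m_i,w_i)=\sum_{i\le j}\sqrt{v_i}\,\psi_i+\mathrm{Rem}_j,\qquad E|\mathrm{Rem}_j|\lesssim L.\tag{A.5}$$

**Step 3: the risk bound.** The increments of $J_j$ are bounded. By Lemma A1, their conditional means are bounded away from zero. Azuma's inequality gives $P(J_j<c_1j)\le e^{-cj}$ for some $c_1>0$.

Before projection onto $[-K,K]$, the error of $\hat\theta_j$ equals (A.5) divided by $J_j$. Projection cannot increase the error. The martingale in (A.5) has variance $O(j)$, so
$$E|\hat\theta_j-\theta_0|\lesssim j^{-1/2}+L/j,\qquad1\le j\le n.\tag{A.6}$$
Taking $j=n$ proves (a).

**Step 4: asymptotic normality.** Suppose that $L=o(\sqrt n)$. By (A.1), (A.3) and (A.6),
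$$\delta_n:=\frac1n\sum_iE|\hat\phi_i-\psi_i|\lesssim\frac1n\sum_iE|\hat\theta_{i-1}-\theta_0|+\sqrt{Q_n(f^*)/n}\to0 .$$
Put $\varepsilon=n^{-1/2}$. Once $\varepsilon B^2\le1$, the lower truncation of $v_{i+1}$ is inactive, because
$$v_i(1-\varepsilon\hat\phi_i^2)+\varepsilon\ge\underline v(1-\varepsilon B^2)+\varepsilon=\underline v .$$

Let $x_i=(v_i-1/b_0)_+$. Lemma A1 gives $E(\psi_i^2\mid\mathcal G_{i-1})\ge b_0$. Using $(x+y)_+^2\le x_+^2+2x_+y+y^2$, we get
$$Ex_{i+1}^2\le(1-2\varepsilon b_0)Ex_i^2+c\varepsilon E|\hat\phi_i-\psi_i|+c\varepsilon^2.\tag{A.7}$$
Summation gives $n^{-1}\sum_iEx_i^2\lesssim\varepsilon+\delta_n\to0$.

The upper truncation removes at most $\varepsilon$, and it is active only if $x_i\ge1$. Summing the recursion for $v_i$ therefore yields
$$\Big|\frac1n\sum_i(1-v_i\hat\phi_i^2)\Big|\le\frac{\bar v}{n\varepsilon}+\frac1n\sum_ix_i^2=o_p(1).$$
Since $\delta_n\to0$, it follows that $n^{-1}\sum_iv_i\psi_i^2\to1$ in probability.

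For uniformly bounded martingale differences whose average square tends to one in probability, the normalized sum is asymptotically standard normal (Hall and Heyde, 1980, Theorem 3.2). Thus $n^{-1/2}\sum_i\sqrt{v_i}\,\psi_i\leadsto N(0,1)$.

By (A.6) and $|\theta_0|\le K-1/K$, the projection defining $\hat\theta$ is inactive with probability tending to one. Now (A.5) gives $n^{-1/2}J_n(\hat\theta-\theta_0)\leadsto N(0,1)$. Step 3 also gives $\hat\sigma=O_p(1)$. This proves (b).

**Step 5: efficiency.** Under the conditions of (c), Steps 1–2 apply to both models. Hence $Q_n(f^H)+Q_n(f^P)=o(n)$. We have $m_0-m_i=f_i^H+\theta_0f_i^P$ and $1/w_0\in[1/K,K]$, so
$$|q_i-q_0|+|m_i-m_0|+|w_i-w_0|\lesssim|f_i^H|+|f_i^P|+|\hat\theta_{i-1}-\theta_0| .$$
Define the i.i.d. variables
$$\psi_i^\circ=\int w_0(D_i-q_0)\,dM_i,\qquad\iota_i=\int w_0(D_i-q_0)^2Y_i\,dt .$$
They satisfy $E(\psi_i^\circ)^2=E\iota_i=I_0\in[b_0,B^2]$. The preceding bound, (A.6) and the bounded jump intensity imply
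$$\frac1n\sum_iE|\hat\phi_i-\psi_i^\circ|+\frac1n\sum_iE\Big|\int w_i(D_i-q_i)^2Y_i\,dt-\iota_i\Big|\to0 .$$

Repeat (A.7) with $x_i=v_i-1/I_0$, with $\psi_i^\circ$ in place of $\psi_i$, and with $I_0$ in place of $b_0$. This is valid because $1/I_0\in[\underline v,\bar v]$ and $E\{1-v_i(\psi_i^\circ)^2\mid\mathcal G_{i-1}\}=-I_0x_i$. We obtain $n^{-1}\sum_iE(v_i-1/I_0)^2\to0$.

It follows that $J_n/n=I_0^{1/2}+o_p(1)$. Moreover, the martingale $\sum_i(\sqrt{v_i}\,\psi_i-I_0^{-1/2}\psi_i^\circ)$ has variance $o(n)$. Together with (A.5), these facts prove (c). ∎

### A3 Proof of Theorem 2

It suffices to verify (A.4) and apply Steps 2–4 above.

For the full library, note that $|\beta_0^\top\nabla Z|\le K$ under H($s$). Rounding as in Step 1 gives $|r|\lesssim1/n$ under either condition. Hence (A.4) holds with $L=s\log(np)$.

For the pilot library, condition on the pilot sample. Every test has $\log(2/\omega_f)\lesssim\log(np)$. Applying Lemma 1 to a test $\epsilon h$ of the third or fourth type gives
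$$E|\Xi_j^k(h)|\lesssim\epsilon^{-1}\{n\epsilon^2+\log(np)\}\lesssim\sqrt{n\log(np)}.\tag{A.8}$$
Choose $\alpha$ within $1/n$ of $\theta_0$. We may assume $\|\Delta\|_1\le1/2$, which holds with probability tending to one.

Under H($s$), take $f$ of the first type. Its truncation is inactive, and $r=(\beta_0-\hat\beta)^\top\nabla z+O(1/n)$.

Under P($s$), take $f$ of the second type. Then $|r|\lesssim|\Delta^\top\tilde z|+|\Delta^\top\tilde z'|+1/n$. Taylor's theorem also gives
$$r=\sum_l\Delta_l\nabla\{q_\alpha(1-q_\alpha)\tilde z_l\}+O\{(\Delta^\top\tilde z)^2+(\Delta^\top\tilde z')^2+1/n\}.$$

In each case, apply (A.8) to the linear part of $r$ and (A.1) to the rest. This proves (A.4) with
$$L=\log(np)+\|\Delta\|_1\sqrt{n\log(np)}+nE_*(\Delta^\top\tilde Z)^2 .$$
By (7), there is a deterministic sequence $L_n=o(\sqrt n)$ with $P(L\le L_n)\to1$. Steps 2–4 apply along every sequence of pilot values with $L\le L_n$. Averaging over the pilot sample completes the proof. ∎

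### A4 Proof of Theorem 3

Under Assumption 2, $T$ and $C$ are independent within each arm. The marginal hazard in arm $d$ is at most $K$. Let $\Lambda_d$ be its integral, let $\hat\Lambda_d$ be the Nelson–Aalen estimator, and let $n_d(t)$ be the number at risk.

The variable $n_d(\tau)$ is binomial, with success probability at least $K^{-2}e^{-K\tau}$. In particular, $P\{n_d(\tau)=0\}\le e^{-cn}$. When $n_d(\tau)>0$, the difference $\hat\Lambda_d-\Lambda_d$ agrees with a martingale whose predictable variation is at most
$$K\int\frac{1\{n_d(t)>0\}}{n_d(t)}\,dt\le\frac{2K\tau}{1+n_d(\tau)} .$$
The right side has expectation $O(1/n)$. Doob's inequality gives, for the true $\Psi$,
$$P\Big(\sup_{t\le\tau}|\hat\Psi-\Psi|>n^{-1/4}\Big)\lesssim n^{-1/2}.$$
Outside this event, the true triple satisfies the constraint defining $\bar\theta$. Every other triple satisfying that constraint has its function (8) within $2n^{-1/4}$ of the true one on $[0,\tau]$. Lemma A2 now gives the result. ∎

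### A5 Proof of Theorem 4

**Step 1: upper bounds.** Theorem 2(a), together with $|\hat\theta-\theta_0|\le2K$, gives the upper bound in (11). For (10), project that estimator onto $[\bar\theta-c_*\rho_n,\bar\theta+c_*\rho_n]$. When this interval contains $\theta_0$, the resulting error is at most $\min\{|\hat\theta-\theta_0|,2c_*\rho_n\}$. By Theorem 3, the complementary event contributes $O(n^{-1/2})$ to the risk.

**Step 2: the alternatives.** We treat (10) as case I and (11) as case II. Put $k=\lceil2/\rho_n\rceil$ in case I and $k=2$ in case II. For a small constant $c_0\le1$, let
$$\sigma^2=\min\{c_0s\log p/n,\ 1/(8k)\}.$$
Form $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Let $A$ contain one coordinate from each block, and put $U=\sigma s^{-1/2}\sum_{l\in A}Z_l$.

Let $\mu$ be the uniform law on $\{-1,1\}^p$, and take $h$ from Lemma A3. Define the even functions $\mathcal M(x)=E_\mu\{h(U)e^{xU}\}$ and $\kappa=\log\mathcal M$. Since $h$ vanishes outside $[-1,1]$ and $E_\mu(hU^2)=\sigma^2$,
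$$1\le\mathcal M(1/2)\le1+\sigma^2,\qquad\bar u:=\kappa'(1/2)=\frac{E_\mu\{hU\sinh(U/2)\}}{\mathcal M(1/2)}\in[\sigma^2/4,\sigma^2].$$

Define the law $P_A$ as follows. The treatment $D$ is Bernoulli$(1/2)$. Given $D$, the covariate $Z$ has $\mu$-density $h(U)e^{(D-1/2)U}/\mathcal M(1/2)$. The event hazard is $2+\theta_1D+U$.

- In case I, $\theta_1=-\sigma^2$ and $C=\tau$.
- In case II, $\theta_1=-2\bar u$. Given $Z$, the censoring time is independent of $(T,D)$ and has hazard $1-U$ on $[0,\tau)$.

Bayes' rule gives $\pi(Z)=\operatorname{expit}(U)$. As $|U|\le1$ almost surely, $P_A$ satisfies Assumption 1, $\mathrm H_V(s)$ and P($s$). In case I it also satisfies Assumption 2.

Under $h\,d\mu$, the second moment matrix of $Z$ is the identity, because $k\ge2$. Under $P_A$, the law of $Z$ is symmetric, and its density relative to $h\,d\mu$ is $\cosh(U/2)/\mathcal M(1/2)\in[1/2,2]$. This gives the stated eigenvalue bounds.

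**Step 3: the null law.** Under $P_0$, let $Z\sim\mu$ be independent of $(D,T,C)$, let $D$ be Bernoulli$(1/2)$, and let $T\perp C\mid D$.

- In case I, the event hazard is $2-\sigma^2(t+1/2)$ and $C=\tau$.
- In case II, the event hazard is $2-\bar u$, and the censoring hazard on $[0,\tau)$ is $1-(2D-1)\bar u$.

The treatment effect under $P_0$ is zero. In case I, $P_0$ lies in the subclass described in the theorem. In case II, it satisfies Assumption 1 and H($s$). We now compare the laws of $V=(D,X,\delta)$ under $P_A$ and $P_0$.

In case II, the total exit hazard under $P_A$ is $3+\theta_1D$, which does not involve $U$. The mean of $U$ among those at risk in arm $d$ is therefore $(2d-1)\bar u$ at all times. The marginal event hazard is $2+\theta_1d+(2d-1)\bar u=2-\bar u$, and the marginal censoring hazard is $1-(2d-1)\bar u$. Hence the two laws of $V$ coincide.

In case I, the marginal hazard in arm $d$ under $P_A$ is $2-\sigma^2d+\kappa'(d-1/2-t)$. It differs from the null hazard by at most
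$$\varepsilon_n=\sup_{|x|\le\tau+1}|\kappa'(x)-\sigma^2x| .$$
Let $\mathcal M_0(x)=E_\mu e^{xU}=\cosh^s(\sigma x/\sqrt s)$. By Lemma A3, the Taylor polynomial of $e^{xU}$ of degree $k-1$ contributes nothing to $E_\mu\{(h-1)U^je^{xU}\}$ for $j=0,1$. Since $|h-1|\le1$, for $|x|\le\tau+1$ we get
$$|\mathcal M^{(j)}(x)-\mathcal M_0^{(j)}(x)|\le\frac{|x|^k}{k!}E_\mu e^{(k+1+|x|)|U|}\le\frac{2|x|^k}{k!}e^{\sigma^2(k+1+|x|)^2/2}\le\frac{c^k}{k!}\le\frac1n .$$
Here we used $\sigma^2\le1/(8k)$ and $\log k!\sim2\log n$.

Both $\mathcal M$ and $\mathcal M_0$ are at least one. Also,
$$(\log\mathcal M_0)'(x)=\sigma\sqrt s\tanh(\sigma x/\sqrt s)=\sigma^2x+O(\sigma^4/s).$$
It follows that $\varepsilon_n\lesssim1/n+\sigma^2\log p/n$. This is $o(n^{-1/2})$, because $\sigma^2\to0$ and $\log p\le\sqrt n$.

In both cases, the likelihood ratio $\bar{\mathsf L}(V)$ of the two laws of $V$ thus satisfies
$$E_0\bar{\mathsf L}^2=1+E_0(\bar{\mathsf L}-1)^2=1+o(1/n).\tag{A.9}$$

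**Step 4: the chi-square distance.** Let $\mathsf L_A$ be the likelihood ratio of one observation $(V,Z)$ under $P_A$ and $P_0$. On $\{|U|\le1\}$, corresponding hazards differ by $O(|U|+\sigma^2)$, and the null hazards in the likelihood are bounded away from zero. Hence $\mathsf L_A=h(U)\{1+O(|U|+\sigma^2)\}$. Lemma A3 gives $E_0(\mathsf L_A-1)^2\lesssim\sigma^2$.

For fixed $V$, the ratio $\mathsf L_A$ is symmetric in $(Z_l)_{l\in A}$. Its Fourier–Walsh expansion therefore has the form
$$\mathsf L_A=\sum_{A_1\subseteq A}\zeta_{|A_1|}(V)\prod_{l\in A_1}Z_l,$$
where the coefficients do not depend on $A$, and $\zeta_0=\bar{\mathsf L}$.

Let $j=|A\cap A'|$. For $l\ge1$ we have $\binom jl\le(j/s)\binom sl$. Orthogonality and (A.9) give
$$E_0(\mathsf L_A\mathsf L_{A'})=\sum_{l\ge0}\binom jlE_0\zeta_l^2\le E_0\bar{\mathsf L}^2+\frac jsE_0(\mathsf L_A-1)^2\le1+o(1/n)+\frac{c\sigma^2j}s .$$
Draw $A$ and $A'$ independently and uniformly. Then $j$ is binomial with parameters $s$ and $1/\lfloor p/s\rfloor$. For the mixture $\bar P=E_AP_A^n$,
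$$1+\chi^2(\bar P,P_0^n)\le e^{o(1)}Ee^{cn\sigma^2j/s}\le\exp\{o(1)+2(s^2/p)\,p^{cc_0}\}.$$
The constant $c$ does not depend on $c_0$. Choosing $cc_0\le\nu/2$ makes the right side tend to one.

**Step 5: conclusion.** Le Cam's inequality bounds the minimax risk below by
$$\tfrac12|\theta_1|\{1-\mathrm{TV}(\bar P,P_0^n)\}\gtrsim\sigma^2 .$$
This gives the second term in each of (10) and (11).

For the first term, take $Z\sim\mu$ independent of $(D,T)$, let $D$ be Bernoulli$(1/2)$, and set $C=\tau$. Compare the hazards $2$ and $2+c_1n^{-1/2}D$. Their one-observation chi-square distance is $O(c_1^2/n)$. For small $c_1$, the same inequality gives a lower bound of order $n^{-1/2}$. ∎

## B Auxiliary results

### B1 Statements

**Lemma A1.** Let Assumption 1 hold, and consider either kind of unit. Let $q,m,w$ be functions of $(t,Z)$ with $|q|\le1$, $|m|\le K$ and $1/K\le w\le K$. There are constants $c>0$ and $b_0\in(0,B^2]$ such that $E\int(D-q)^2Y\,dt\ge c$ and $E(\psi^H)^2\ge b_0$. Under P($s$), also $E(\psi^P)^2\ge b_0$.

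**Lemma A2.** If two admissible triples satisfy $\sup_{t\le\tau}|\Psi-\tilde\Psi|\le2n^{-1/4}$, then $|\theta-\tilde\theta|\lesssim\rho_n$.

**Lemma A3.** Let $z$ be uniform on $\{-1,1\}^s$ and let $U=\sigma s^{-1/2}\sum_lz_l$. Suppose that $k\ge2$ and $\sigma^2\le1/(8k)$. There is an even function $h:\mathbb R\to[0,2]$, vanishing outside $[-1,1]$, such that $E\{h(U)-1\}^2\lesssim\sigma^2$ and $E\{h(U)P(z)\}=EP(z)$ for every polynomial $P$ of degree at most $k$.

### B2 Proofs of the auxiliary results

**Proof of Lemma A1.** For a subject, put $p_d=P\{D=d,Y(t)=1\mid Z\}$. Then
$$E\{(D-q)^2Y(t)\mid Z\}\ge\frac{p_0p_1}{p_0+p_1}\ge\frac{e^{-K\tau}}{2K}\min_dP(C\ge\tau\mid D=d,Z).$$
For a pair, the conditional variance of $D-D'$ in the risk set is the sum of the two individual variances, and $EY'(t)\ge c$. This proves the first claim for both kinds of unit. The martingale isometry then gives $E(\psi^H)^2\ge K^{-3}E\int(D-q)^2Y\,dt\ge c$.

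Under P($s$), the formula for $q_0$ and overlap give $1-q_0\ge c_1>0$, for both kinds of unit. With probability at least $K^{-4}$, the unit has $D=1$ and all its censoring times equal $\tau$. Condition on this event and on the covariates.

The unit then has no event with probability at least $e^{-2K\tau}$, in which case $\psi^P$ takes a fixed value. It has an event in $[\tau-u,\tau]$ with probability at least $ue^{-2K\tau}/K$. In that case $\psi^P$ differs from the fixed value by at least $c_1/K-6K^2u$. Choosing $u=\min\{\tau,c_1/(12K^3)\}$ bounds the conditional variance away from zero. ∎

**Proof of Lemma A2.** Put $b=3K$ and
$$F(t)=e^{-\theta t}\mathcal L_1\tilde{\mathcal L}_0-e^{-\tilde\theta t}\tilde{\mathcal L}_1\mathcal L_0=\mathcal L_0\tilde{\mathcal L}_0\,(e^{-\Psi}-e^{-\tilde\Psi}).$$
By (9) and the hypothesis, $\varepsilon:=\sup_{[0,\tau]}|F|\lesssim n^{-1/4}$. Each of the two terms defining $F$ is the Laplace transform of a probability measure on $[-b,b]$. Hence $|F^{(k)}(u)|\le2b^ke^{bt}$ for $0\le u\le t$.

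Interpolate $F$ at the nodes $j\tau/k$, $1\le j\le k$. For $t\ge\tau$, Lagrange's formula and its remainder give
$$|F(t)|\le\varepsilon\sum_{j=1}^k\frac{(kt/\tau)^{k-1}}{(j-1)!\,(k-j)!}+\frac{2e^{bt}(bt)^k}{k!}\le\varepsilon\Big(\frac{2et}\tau\Big)^k+2e^{bt}\Big(\frac{ebt}k\Big)^k .$$
Take $k=\lfloor1/(8\rho_n)\rfloor$ and $t=k/(e^2b)$. For large $n$,
$$e^{bt}|F(t)|\le\varepsilon(ck)^k+2e^{-k/2}\le\varepsilon n^{1/8}+2e^{-k/2}\le\tfrac12 .$$
Since $e^{-\tilde\theta t}\tilde{\mathcal L}_1(t)\mathcal L_0(t)\ge e^{-bt}$, we obtain $|e^{\tilde\Psi(t)-\Psi(t)}-1|\le1/2$. By (9), $|\theta-\tilde\theta|\,t\le\log2+4\log K$. Finally, $t\asymp1/\rho_n$. ∎

**Proof of Lemma A3.** Let $\mathcal I=\{|U|\le1\}$. Hoeffding's inequality gives $\Pr(\mathcal I^c)\le2e^{-1/(2\sigma^2)}$. Every polynomial of degree at most $k$ on the cube satisfies $\|P\|_2\le e^k\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). By the Cauchy–Schwarz inequality,
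$$E|P|1_{\mathcal I^c}\le\sqrt2\,e^{k-1/(4\sigma^2)}\|P\|_1\le\sqrt2\,e^{-1/(8\sigma^2)}\|P\|_1 .$$
Since $1/(8\sigma^2)\ge2$, rearranging gives
$$E|P|1_{\mathcal I^c}\le\varepsilon\,E|P|1_{\mathcal I},\qquad\varepsilon=2e^{-1/(8\sigma^2)}<1 .$$
The functional $P1_{\mathcal I}\mapsto E(P1_{\mathcal I^c})$ is therefore well defined on a subspace of $L^1(\mathcal I)$, with norm at most $\varepsilon$. By the Hahn–Banach theorem, it is represented by a function $h_1$ with $|h_1|\le\varepsilon$.

The function $(1+h_1)1_{\mathcal I}$ has the required moments. Average it over coordinate permutations and over the map $z\mapsto-z$. This preserves the moments and the bounds, and it produces an even function $h$ of $U$. Finally,
$$E\{h(U)-1\}^2\le\varepsilon^2+2e^{-1/(2\sigma^2)}\lesssim\sigma^2 .\qquad∎$$
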